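\documentclass[conference,compsoc]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[nocompress]{cite}
\usepackage{hyperref}
\allowdisplaybreaks

\newcommand{\e}{\varepsilon}
\newcommand{\E}{\mathcal{E}}
\newcommand{\Id}{\mathcal{I}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\dEA}{\delta_{\rm EA}}
\newcommand{\dSDP}{\delta_{\rm SDP}}
\newcommand{\estar}{\varepsilon^*_{\rm EA}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\proj}[1]{|#1\rangle\langle#1|}
\newcommand{\ts}{\otimes}
\newcommand{\wt}{\widetilde}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\Loss}{Loss}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newenvironment{proofsketch}{\par\noindent\textit{Sketch of proof.}\ }{\par\smallskip}

\begin{document}

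\title{Approximate and R\'enyi Differential Privacy\\ against Entanglement Attacks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A quantum computer that serves untrusted users has to assume that each submitted state is entangled with a system the user keeps. Li, Guan and Ying formalized privacy against such users as entanglement-assisted quantum differential privacy (EA-QDP), and proved that its pure parameter is computed by a semidefinite program (SDP). Their theorem determines the largest likelihood ratio an adversary can observe. It does not say how often large ratios occur, which is what approximate privacy and privacy accounting depend on.

In this paper, we extend their theorem to both settings. We give an SDP that soundly certifies $(\e,\delta)$-EA-QDP and reduces to their characterization at $\delta=0$. For every $(\e,\delta)$-private mechanism with output dimension $m$, it certifies both $(\e,m^2\delta)$ and the dimension-free guarantee $(2\e,(1+e^\e)\delta)$. We prove that the factor two is optimal among all algorithms: for every rational $\e>0$, achieving any smaller factor is undecidable, even if $\delta$ may be inflated by $m^{o(1)}$. In contrast, the worst-case expectation of any polynomial in the likelihood-ratio operator is \emph{exactly} the value of a polynomial-size SDP. This determines the geometric R\'enyi privacy parameters at every integer order, with the pure parameter as their limit, and yields a moments accountant for adaptive entangled adversaries.
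\end{abstract}

\section{Introduction}\label{sec:intro}

Quantum computers are expected to process medical, financial and other personal data on behalf of remote users. Differential privacy (DP)~\cite{DR} limits what the answers to such users reveal, and its quantum version~\cite{ZY,HRF} imposes this limit on every measurement of the returned state. A quantum user, however, can submit part of an entangled state and later measure the answer together with the rest.

Li, Guan and Ying~\cite{LGY} showed that this \emph{entanglement attack} can defeat otherwise private mechanisms, and introduced EA-QDP to exclude it. Their main theorem says that a mechanism is $\e$-EA-QDP exactly when an input-independent map can be sandwiched between the mechanism and $e^\e$ times the mechanism. The best $\e$ is therefore given by an SDP, although the definition ranges over hidden systems of every size.

This theorem concerns pure privacy, where one revealing outcome makes the parameter infinite, however rare the outcome is. Applications of DP usually allow a small additive slack $\delta$, and handle repeated queries through moments of the privacy loss~\cite{Abadi,Mironov}. The reduction to small hidden systems in~\cite{LGY} does not carry over to these quantities, since it rescales the probabilities of outcomes. Three questions arise. \emph{Does the sandwich characterization survive when $\delta>0$? How accurately can any algorithm evaluate approximate privacy against entangled adversaries? And which quantities beyond the pure parameter can be computed exactly?}

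We address the three questions in turn. Our contributions are the following.
\begin{enumerate}
\item \textbf{A sandwich theorem for every $\delta$.} One SDP describes $(\e,\delta)$-EA-QDP up to a factor $m^2$ in $\delta$, where $m$ is the output dimension. It also describes it up to a factor $2$ in $\e$ and a factor $1+e^\e$ in $\delta$ (Theorem~\ref{thm:sandwich}). The case $\delta=0$ is the main theorem of~\cite{LGY}.
\item \textbf{A sharp threshold.} The factor $2$ is achieved in polynomial time, and no algorithm, whatever its running time, achieves a smaller factor with subpolynomial loss in $\delta$ (Theorem~\ref{thm:threshold}). Below the threshold, the hidden system admits no computable dimension bound (Corollary~\ref{cor:dimension}).
\item \textbf{Exact moments.} For every polynomial of degree $k$, its worst-case expectation in the likelihood-ratio operator equals an SDP with a hidden system of dimension $1+km^2$ (Theorem~\ref{thm:moments}). The resulting R\'enyi parameters add up over adaptive queries (Corollary~\ref{cor:accountant}).
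\end{enumerate}

Sec.~\ref{sec:prelim} fixes notation, Sec.~\ref{sec:threat} describes the adversary, and Sec.~\ref{sec:example} gives an example. Sec.~\ref{sec:main} states the results. We compare them with earlier work in Sec.~\ref{sec:related} and list open points in Sec.~\ref{sec:conclusion}. Complete proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

We recall only what the proofs use; see~\cite{Watrous,DR} for background.

\subsection{Quantum Computing and Information}

\emph{Operators.} All systems are finite-dimensional, and identity tensor factors are often omitted. We write $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\ket\Omega=\sum_i\ket i\ket i$. For Hermitian $H$, the sum of its positive eigenvalues is
\[
\Tr_+H=\max_{0\le M\le I}\Tr(MH).
\]
This quantity is monotone in $H$ and invariant under isometries.

\emph{Mechanisms.} A mechanism $\E$ is a channel from a system $S$ of dimension $d$ to a system $B$ of dimension $m$. Its Choi matrix is
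\[
J=\sum_{i,j}\ket i\bra j\ts\E(\ket i\bra j)\qquad\text{on }S\ts B .
\]
A linear map is completely positive (CP) if and only if its Choi matrix is positive semidefinite, and it preserves the trace if and only if $\Tr_BJ=I$. For an operator $X$ on $R\ts S$ we abbreviate $\wt X:=(\Id_R\ts\E)(X)$.

\emph{Projection games.} In a projection game $G$, Alice and Bob receive questions $(x,y)$ drawn from a known distribution, and answer $a$ and $b$ without communicating. They win if $\pi_{xy}(a)=b$, where each $\pi_{xy}$ is a partial function. The value $\val(G)$ is the supremum of the winning probability over finite-dimensional entangled strategies. In $G^{\ts n}$ they must win $n$ independent instances at once.

\begin{fact}[\cite{MIP,DSV,TV}]\label{fact:games}
There are a rational $s\in[\frac12,1)$ and an algorithm that maps a Turing machine to a projection game $G$ with rational question probabilities such that $\val(G)=1$ if the machine halts, and $\val(G^{\ts n})\le s^n$ for all $n$ otherwise.
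\end{fact}

This combines three known results. The proof of $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP} gives a game that has a perfect oracularizable strategy if the machine halts and value at most $1/2$ otherwise; see also~\cite[Sec.~6]{CM}. Its oracularization is a projection game of value $1$ or at most $\sqrt{3/4}$, respectively~\cite[Lemmas~2.6 and~2.7]{TV}. Finally, projection games satisfy $\val(G^{\ts n})\le(1-c_1(1-\val(G))^{c_2})^{n/2}$ with universal constants $c_1,c_2>0$~\cite[Theorem~1]{DSV}.

\subsection{Differential Privacy}

Call two states $\rho,\sigma$ on $R\ts S$ an \emph{admissible pair} if $\Tr_S\rho=\Tr_S\sigma$. Following~\cite{LGY}, $\E$ is \emph{$\e$-EA-QDP} if $\wt\rho\le e^\e\wt\sigma$ for every reference system $R$ and every admissible pair. The least such $\e$ is denoted by $\estar$. The theorem we extend is~\cite[Theorem~3]{LGY}: $\E$ is $\e$-EA-QDP if and only if some $\omega\ge0$ satisfies
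\begin{equation}\label{eq:pure}
J\le I\ts\omega\le e^\e J .
\end{equation}

\section{Quantum Threat Model}\label{sec:threat}

We use the threat model of~\cite{LGY}, and allow the input and output dimensions to differ.

\emph{The quantum system.} The computer holds a database $D$. It receives a query register, maps it to $S$ by a channel that depends on $D$, applies $\E$, and returns $B$. The guarantee must hold for every data-dependent channel.

\emph{Adversary's capability.} The adversary entangles its query with a reference $R$ of any finite dimension, and measures $R\ts B$ at the end. The computer never acts on $R$, so the states that two databases produce on $R\ts S$ form an admissible pair.

\emph{Repeated queries.} In Sec.~\ref{sec:moments} the adversary may also query several times, applying any channel to its memory and the last answer to produce the next query. The computer keeps nothing but $D$ between rounds.

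\section{Motivating Example: A Rare Outcome}\label{sec:example}

Let $S$ consist of $n$ qubits, so that $d=2^n$. Fix a Pauli string $W_0$, and let $\E$ apply a uniformly random Pauli string other than $W_0$. For $n=1$ and $W_0=Y$, this is the mechanism attacked in~\cite{LGY}. In the Bell basis $\ket W=(I\ts W)\ket\Omega/\sqrt d$,
\[
J=\tfrac{d}{d^2-1}\big(I-\proj{W_0}\big).
\]

\emph{The pure parameter is infinite.} Let the adversary submit half of $\ket\Omega/\sqrt d$ and measure in the Bell basis. If the computation is the identity, the outcome $W_0$ is impossible. If it is any other Pauli string, this outcome has probability $1/(d^2-1)$. Hence $\estar=+\infty$ for every $n$.

\emph{The sandwich almost holds.} For ten qubits, the revealing outcome occurs less than once in a million runs. The Choi matrix shows this as well. With $\omega=\frac{d}{d^2-1}I$ and $Z=\frac{d}{d^2-1}\proj{W_0}$, we have
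\[
J\le I\ts\omega=J+Z,\qquad \Tr_BZ=\tfrac1{d^2-1}I .
\]
So~\eqref{eq:pure} holds at $\e=0$ up to an error whose size equals the probability of the revealing outcome. Theorem~\ref{thm:sandwich} below implies that no other attack does better.

\section{Approximate and R\'enyi EA-QDP}\label{sec:main}

We first add the usual slack to the definition.

\begin{definition}[Approximate EA-QDP]\label{def:approx}
A mechanism is \emph{$(\e,\delta)$-EA-QDP} if
\begin{equation}\label{eq:approx}
\Tr(M\wt\rho)\le e^\e\Tr(M\wt\sigma)+\delta
\end{equation}
for every reference $R$, every admissible pair $\rho,\sigma$, and every $0\le M\le I$ on $R\ts B$. The least such $\delta$ is
\[
\dEA(\e):=\sup_{R,\rho,\sigma}\Tr_+(\wt\rho-e^\e\wt\sigma).
\]
\end{definition}

\subsection{Evaluating Approximate EA-QDP}

The example suggests allowing an error on each side of~\eqref{eq:pure}. Let $\dSDP(\e)$ be the value of
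\begin{align}
\text{minimize}\quad&\delta_1+\delta_2\nonumber\\
\text{over}\quad&\delta_1,\delta_2\in\mathbb R,\quad\omega=\omega^\dagger,\quad Y,Z\ge0,\nonumber\\
\text{subject to}\quad&J-Y\le I\ts\omega\le e^\e J+Z,\label{eq:sdp}\\
&\Tr_BY\le\delta_1I,\quad\Tr_BZ\le\delta_2I.\nonumber
\end{align}

\begin{theorem}[Sandwich theorem with slack]\label{thm:sandwich}
For every mechanism and all $\e,\e'\ge0$, the minimum in~\eqref{eq:sdp} is attained, and
\begin{gather}
\dEA(\e)\le\dSDP(\e)\le m^2\,\dEA(\e),\label{eq:same}\\
\dSDP(\e+\e')\le\dEA(\e)+e^\e\dEA(\e').\label{eq:double}
\end{gather}
\end{theorem}

\begin{proofsketch}
The middle term of the sandwich acts identically on the two states of an admissible pair, which gives the first inequality. The dual of~\eqref{eq:sdp} asks for two tests with equal marginals on $B$. Reading these tests as input states, as in~\cite{LGY}, gives an attack that loses a factor $m^2$. Running each test against one fixed input gives~\eqref{eq:double}.
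\end{proofsketch}

By~\eqref{eq:same}, $\dEA(\e)=0$ exactly when~\eqref{eq:sdp} is feasible with $Y=Z=0$. This is the characterization~\eqref{eq:pure}. By~\eqref{eq:double}, the SDP certifies $(2\e,(1+e^\e)\delta)$-EA-QDP for every $(\e,\delta)$-EA-QDP mechanism, in all dimensions.

\subsection{The Factor Two Is Optimal}

The factor two comes from a triangle inequality, so one might expect a larger SDP, or a hierarchy of them, to reduce it. To compare all possible methods, we consider the following promise problem.

\begin{definition}[Privacy verification]
Fix rationals $0<\e\le\e'$ and a computable function $K$ from positive integers to positive integers. An instance of $\mathrm{Verify}(\e,\e',K)$ is a rational $\delta>0$ and a mechanism whose Choi matrix has entries in $\mathbb Q[i]$. An algorithm must accept if the mechanism is $(\e,\delta)$-EA-QDP, and reject if it is not $(\e',K(m)\delta)$-EA-QDP.
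\end{definition}

\begin{theorem}[Threshold for verification]\label{thm:threshold}
The problem $\mathrm{Verify}(\e,\e',K)$ is
\begin{enumerate}
\item solvable in polynomial time if $\e'\ge2\e$ and $K(m)\ge2(1+e^\e)$ for all $m$, and also if $K(m)\ge2m^2$ for all $m$;
\item undecidable if $\e'<2\e$ and $K(m)=m^{o(1)}$.
\end{enumerate}
For constant $K$, item~2 holds already for mechanisms with $d=m$.
\end{theorem}

\begin{proofsketch}
Item~1 follows from Theorem~\ref{thm:sandwich}. For item~2, choose $g$ with $e^{\e'/2}<g<e^\e$. We turn a projection game into a mechanism with two built-in tests. The \emph{answer test} raises the weight of an output by a factor $g$ when the input holds a winning answer. The \emph{coherence test} lowers it by a factor $g$ when input and output share a superposition of Alice's questions. Neither factor alone exceeds $e^\e$, so an attack must use both tests. A perfect strategy for the game does so, and reaches the ratio $g^2>e^{\e'}$. Conversely, we round any attack that exceeds the ratio $e^\e$ sufficiently often to a strategy for the game. The attack may use different entangled states for different questions. We control this by hiding Alice's question among pairwise independent decoys.
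\end{proofsketch}

The hard instances have $\delta=\Omega(m^{-2})$, so the result does not rely on extreme numerical precision. It also settles what happens to the dimension bound of~\cite[Theorem~2]{LGY}, by which references of dimension $d$ suffice for pure privacy. Our proof of~\eqref{eq:double} uses only such references, so they still suffice up to the factor two. Below that factor there is no substitute.

\begin{corollary}[No dimension bound below the threshold]\label{cor:dimension}
Let $\e,\e',K$ be as in item~2 of Theorem~\ref{thm:threshold}. There is no computable function $r(d,m,\delta)$ such that every mechanism satisfying~\eqref{eq:approx} for all references of dimension at most $r(d,m,\delta)$ is $(\e',K(m)\delta)$-EA-QDP.
\end{corollary}

\subsection{Defense Strategy: Exact Moments Accounting}\label{sec:moments}

Although $\dEA$ cannot be computed, moments of the privacy loss can. In this subsection we assume $J>0$, the condition for a finite pure parameter in~\cite[Theorem~4]{LGY}. For an admissible pair, restrict $R$ to the support of the common marginal. Both outputs are then positive definite (Appendix~\ref{app:normal}), and their \emph{likelihood-ratio operator} is
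\[
L=\wt\sigma^{-1/2}\,\wt\rho\,\wt\sigma^{-1/2}=\sum_\ell\ell\,\Pi_\ell ,
\]
where the sum is the spectral decomposition.

\emph{Classical intuition.} Put $q(\ell)=\Tr(\wt\sigma\Pi_\ell)$, $p(\ell)=\ell q(\ell)$ and $\nu_\ell=\wt\sigma^{1/2}\Pi_\ell\wt\sigma^{1/2}/q(\ell)$. Then $p,q$ are probability distributions, the $\nu_\ell$ are states, and
\begin{equation}\label{eq:reverse}
\wt\rho=\sum_\ell p(\ell)\nu_\ell,\qquad\wt\sigma=\sum_\ell q(\ell)\nu_\ell .
\end{equation}
This is Matsumoto's reverse test~\cite{Matsumoto}. It simulates the adversary's view from a classical sample whose likelihood ratio is $\ell$. The supremum of $\ell$ over all admissible pairs is $e^{\estar}$, so~\eqref{eq:pure} determines the range of this ratio. We now determine its worst-case moments.

\begin{definition}[Loss and R\'enyi parameters]
For a continuous real function $f$ on $(0,\infty)$ and for $\alpha>1$, let
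\[
\Loss_f(\E):=\sup_{R,\rho,\sigma}\Tr[\wt\sigma f(L)],\qquad
\e_\alpha(\E):=\frac{\ln\Loss_{x^\alpha}(\E)}{\alpha-1},
\]
where the supremum is over all admissible pairs.
\end{definition}

Thus $\e_\alpha$ is the worst-case geometric R\'enyi divergence of the outputs. By~\eqref{eq:reverse} and classical data processing, it bounds the R\'enyi divergence of the outcomes of every joint measurement.

Let $R_k$ have an orthonormal basis consisting of $\ket0$ and the vectors $\ket{j,a,b}$ with $1\le j\le k$ and $1\le a,b\le m$. Define fixed linear maps $X_j:B\to R_k\ts B$ by
\[
X_0=\ket0\ts I_B,\qquad X_j=\sum_{a,b}\ket{j,a,b}\ts\ket a\bra b\quad(j\ge1).
\]

\begin{theorem}[Evaluating all moments by SDP]\label{thm:moments}
Let $J>0$, and let $f(x)=\sum_{j=0}^kf_jx^j$ be any real polynomial. Then $\Loss_f(\E)$ equals the value of
\begin{align}
\text{\rm maximize}\quad&\operatorname{Re}\sum_{j=0}^kf_j\Tr\big(X_0^\dagger\wt QX_j\big)\nonumber\\
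\text{\rm over}\quad&P,Q\ge0\text{ on }R_k\ts S,\nonumber\\
\text{\rm subject to}\quad&\Tr_SP=\Tr_SQ,\quad\bra0\Tr_SQ\ket0=1,\nonumber\\
&\wt PX_{j-1}=\wt QX_j\quad(1\le j\le k).\label{eq:moments}
\end{align}
References of dimension $1+km^2$ suffice to approach the supremum.
\end{theorem}

\begin{proofsketch}
After a normalization, the loss is linear in the marginal on $R$, so this marginal may be taken arbitrarily close to a pure state. Applying the likelihood ratio to that state $k$ times involves at most $km^2$ further vectors of $R$. Each application solves a linear equation, and the last line of~\eqref{eq:moments} records these equations on the span of the vectors.
\end{proofsketch}

The two matrix variables have order $d(1+km^2)$, and $f$ need not be convex. The theorem gives $\e_\alpha$ exactly for every integer $\alpha\ge2$. If a continuous $f$ is within $\eta$ of a polynomial on $[e^{-\estar},e^{\estar}]$, then~\eqref{eq:moments} gives $\Loss_f$ within $\eta$, because this interval contains the spectrum of $L$. There is no conflict with Theorem~\ref{thm:threshold}: the adversary cannot in general recover $\ell$ from $\nu_\ell$, so the moments give only upper bounds on $\dEA$. These bounds have the advantage that they compose.

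\begin{corollary}[Moments accountant]\label{cor:accountant}
As $\alpha\to\infty$, $\e_\alpha(\E)$ increases to $\estar$. Moreover, suppose that an adaptive adversary makes $t$ queries protected by mechanisms $\E_1,\dots,\E_t$ with positive definite Choi matrices. Let $\alpha>1$, $0<\delta<1$, and
\[
\e=\sum_{i=1}^t\e_\alpha(\E_i)+\frac{\ln(1/\delta)}{\alpha-1}.
\]
Then its final states $\rho_t,\sigma_t$ under any two databases satisfy $\Tr_+(\rho_t-e^\e\sigma_t)\le\delta$.
\end{corollary}

\emph{The depolarizing channel.} Consider the $d$-dimensional depolarizing channel recommended in~\cite{LGY}, calibrated to $e^{\estar}=\gamma$. Appendix~\ref{app:accountant} shows that $\e_2\le\gamma(\gamma-1)/d^2$. Hence $t$ adaptive queries cost at most $t\gamma(\gamma-1)/d^2+\ln(1/\delta)$, whereas adding the pure parameters gives $t\ln\gamma$.

\section{Related Work}\label{sec:related}

\emph{Entanglement in quantum privacy.} The closest work is~\cite{LGY}, from which we take the model, the sandwich, and the attack behind the upper bound in~\eqref{eq:same}. As noted there, the pure SDP first appeared as the projective mutual information of Ji, Regula and Wilde~\cite{JRW}, who used postselected teleportation to give it an operational meaning. Guan and Qin~\cite{GQ} study privacy profiles under local operations, with an equal-marginal duality for each fixed measurement event. Their characterization concerns a changed qubit and keeps an outer optimization over events and subspaces. Our programs are single SDPs for arbitrary channels and unbounded references.

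\emph{Assisted communication.} The dual of~\eqref{eq:sdp} is an asymmetric one-bit analogue of the programs for non-signaling codes~\cite{LM}. For classical channels, Hemenway, Miller, Shi and Wootters~\cite{HMSW} bound the gain from entangled and non-signaling assistance in sending one bit, which corresponds to $\e=0$. Quantum Doeblin coefficients~\cite{GHNW} use one side of the sandwich to bound contraction with a reference. Doubling $\e$ by comparison with a fixed output is familiar from classical local DP~\cite{ESA}. Theorem~\ref{thm:sandwich} is a short combination of these ideas with the argument of~\cite{LGY}. The main new arguments are those for Theorems~\ref{thm:threshold} and~\ref{thm:moments}.

\emph{Complexity of verifying privacy.} Verifying DP is hard for loop-free programs~\cite{GNP} and undecidable for richer programs~\cite{Barthe}. In Theorem~\ref{thm:threshold} the mechanism is an explicit finite matrix, and the difficulty comes from the adversary. Without a reference, approximating the trace-norm contraction coefficient is NP-hard~\cite{DFKR}. Our reduction rests on $\mathrm{MIP}^*=\mathrm{RE}$~\cite{MIP}. Its decoy questions are a form of fortification~\cite{Moshkovitz,BVY}, and the use of expansion to replace question-dependent states by their average follows Dinur, Steurer and Vidick~\cite{DSV}.

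\emph{R\'enyi divergences and accounting.} Moments accounting originates in~\cite{Abadi,Mironov}, and Alabi and Nuradha~\cite{AN} give a quantum version for product channels on product inputs. Fang and Fawzi~\cite{FF} compute the geometric R\'enyi divergence of two \emph{given} channels and prove its chain rule for $\alpha\in(1,2]$. Theorem~\ref{thm:moments} optimizes in addition over all pairs of computations that precede the mechanism. Its proof is in the spirit of moment methods in noncommutative optimization~\cite{NPA,HKM}. The composition step in Corollary~\ref{cor:accountant} is the reverse-test argument of Berta and Tomamichel~\cite{BT}.

\section{Conclusion}\label{sec:conclusion}

The SDP characterization of pure EA-QDP extends exactly to all moments of the likelihood-ratio operator. It extends to approximate privacy with a factor two in $\e$, which no algorithm can improve with subpolynomial loss in $\delta$. Two points remain open. Below the threshold, we have not determined the best loss in $\delta$ between $m^{o(1)}$ and $O(m^2)$. Our reduction also takes $\delta$ as part of the input, and does not treat a constant $\delta$ fixed in advance.

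\appendices

\section{Deferred Proofs}

\subsection{A Normal Form for Attacks}\label{app:normal}

Call $P\ge0$ on $R\ts S$ \emph{normalized} if $\Tr_SP=I_R$. Both states of an admissible pair with marginal $\tau$ are supported on $\operatorname{supp}(\tau)\ts S$. After restricting $R$ to $\operatorname{supp}(\tau)$, we can therefore write
\begin{equation}\label{eq:normal}
\rho=\sqrt\tau P\sqrt\tau,\qquad\sigma=\sqrt\tau Q\sqrt\tau
\end{equation}
with $P,Q$ normalized. Conversely, any state $\tau$ and any normalized $P,Q$ define an admissible pair by~\eqref{eq:normal}.

Write $P=\sum_{i,j}P_{ij}\ts\ket i\bra j$ and set $\Phi_P(\ket i\bra j)=P_{ij}$. The map $\Phi_P$ is CP by Choi's theorem, it is unital, and
\begin{equation}\label{eq:ucp}
\wt P=(\Phi_P\ts\Id_B)(J).
\end{equation}
In particular, $J\ge\lambda I$ implies $\wt P\ge\lambda I$.

\subsection{Proof of Theorem~\ref{thm:sandwich}}

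Write $\gamma=e^\e$ and $\gamma'=e^{\e'}$.

\emph{Soundness.} Take a feasible point of~\eqref{eq:sdp}, and let $\mathcal Y,\mathcal Z$ be the CP maps with Choi matrices $Y,Z$. The map $X\mapsto\Tr(X)\omega$ has Choi matrix $I\ts\omega$. For an admissible pair with marginal $\tau$, Choi's theorem gives
\[
\wt\rho-(\Id\ts\mathcal Y)(\rho)\le\tau\ts\omega\le\gamma\wt\sigma+(\Id\ts\mathcal Z)(\sigma).
\]
The operator $(\Id\ts\mathcal Y)(\rho)$ is positive and has trace $\Tr(\rho_S^\top\Tr_BY)\le\delta_1$. The same holds for $\mathcal Z$ and $\delta_2$. Hence $\Tr_+(\wt\rho-\gamma\wt\sigma)\le\delta_1+\delta_2$.

\emph{Duality.} Assign multipliers $P,Q\ge0$ to the two sides of the sandwich and $\xi,\zeta\ge0$ to the two partial-trace constraints. The dual of~\eqref{eq:sdp} is
\begin{align}
\text{maximize}\quad&\Tr(JP)-\gamma\Tr(JQ)\nonumber\\
\text{subject to}\quad&0\le P\le\xi\ts I,\quad0\le Q\le\zeta\ts I,\label{eq:dual}\\
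&\Tr_SP=\Tr_SQ,\quad\Tr\xi=\Tr\zeta=1.\nonumber
\end{align}
The primal is strictly feasible at $\omega=0$, $Y=J+I$, $Z=I$ and large $\delta_1,\delta_2$. The dual is strictly feasible at $P=Q=I/(2d)$, $\xi=\zeta=I/d$. So both optima are attained and equal. For a dual feasible point, put $\Lambda=\Tr_SP=\Tr_SQ$, and note that $\Lambda\le I_B$.

\emph{The bound $m^2$.} Take a dual optimum and let $t=\Tr\Lambda\le m$. If $t=0$, its value is $0$. Otherwise let $R$ be a copy of $B$, and extend $(X_1\ts X_2)^\sharp=X_2^\top\ts X_1^\top$ linearly. This map preserves positivity, and $\Tr_SP^\sharp=\Lambda^\top=\Tr_SQ^\sharp$. Thus $\rho=P^\sharp/t$ and $\sigma=Q^\sharp/t$ are admissible. For every $X$,
\[
\bra\Omega(\Id\ts\E)(X^\sharp)\ket\Omega=\Tr(JX),
\]
since on $X=X_1\ts X_2$ both sides equal $\Tr[X_2\E(X_1^\top)]$. The test $M=\proj\Omega/m$ now gives
\[
\dEA(\e)\ge\frac{\dSDP(\e)}{mt}\ge\frac{\dSDP(\e)}{m^2}.
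\]

\emph{The dimension-free bound.} Take a dual optimum for the parameter $\gamma\gamma'$. Fix a state $\nu$ on $S$ and put $x=\Tr[\Lambda\E(\nu)]$. Since $0\le P\le\xi\ts I$, we have $P=\sqrt\xi M\sqrt\xi$ for some $0\le M\le I$. Let $R$ be a copy of $S$. The states $(\sqrt\xi\ts I)\proj\Omega(\sqrt\xi\ts I)$ and $\xi\ts\nu$ are admissible, and $M$ accepts their outputs with probabilities $\Tr(JP)$ and $x$. Hence
\[
\Tr(JP)\le\gamma x+\dEA(\e).
\]
The same construction for $Q$ and $\zeta$, with the two states in the opposite order, gives $x\le\gamma'\Tr(JQ)+\dEA(\e')$. Substituting this proves~\eqref{eq:double}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:threshold}}

\emph{The algorithm.} The feasible set of~\eqref{eq:dual} lies in the unit ball of the operator norm. Within the affine space of its equality constraints, it contains the ball of radius $1/(4d)$ around the strictly feasible point above. The ellipsoid method~\cite{GLS} therefore computes $\dSDP(\e')$ within $\delta/4$ in polynomial time.

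Let $K_0$ be $1+e^\e$ or $m^2$, according to the case in item~1. The function $\dSDP$ is nonincreasing. By Theorem~\ref{thm:sandwich}, instances to be accepted have $\dSDP(\e')\le K_0\delta$, and instances to be rejected have $\dSDP(\e')>2K_0\delta$. This proves item~1.

Item~2 needs two lemmas. The first adds decoy questions to a game.

\begin{lemma}\label{lem:decoy}
From a projection game $G$ with rational question probabilities and an integer $n\ge1$, one can compute a projection game $H$ with the following properties. Alice's question $c\in\mathcal C$ is uniform, $\val(H)=\val(G^{\ts n})$, and every function $c\mapsto z_c$ into a Hilbert space satisfies
\begin{equation}\label{eq:expand}
\Ex_v\big\|\Ex[z_c\mid v]-\Ex z_c\big\|^2\le2^{-n}\,\Ex\|z_c\|^2 ,
\end{equation}
where $v\in\mathcal V$ is Bob's question. If $\Sigma$ is Bob's answer set, then $|\mathcal V|\ge2^n$ and $|\mathcal V||\Sigma||\mathcal C|\le2^{O(n)}$, with a constant that depends only on $G$.
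\end{lemma}

\begin{proof}
Delete questions of probability zero. Let $N\ge2$ be a common denominator of Alice's question probabilities, and split a question of probability $j/N$ into $j$ equally likely copies. Alice could sample the copy herself, so the value of every power of $G$ is unchanged. Her question in $G^{\ts n}$ is now uniform on a set of size $N^n$.

Factor $N=\prod_pp^{e_p}$ and identify this set with the ring $\prod_p\mathbb F_{p^{ne_p}}$. Each factor has at least $2^n$ elements, so there are ring elements $\lambda_1,\dots,\lambda_{2^n}$ with invertible pairwise differences. For a uniform pair $c=(r,r')$, the elements $x_i=r+\lambda_ir'$ are uniform and pairwise independent.

In $H$, Alice receives $c$ and gives an answer $a_i$ to every $x_i$. Bob receives $v=(i,y)$, where $i$ is uniform and $y$ is drawn given $x_i$ as in $G^{\ts n}$. They win if Bob answers $\pi_{x_iy}(a_i)$. The size bounds are immediate.

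Using one independent copy of a strategy for each $i$ shows $\val(H)\ge\val(G^{\ts n})$. Conversely, given a strategy for $H$, fix the best $i$ and let Alice sample $c$ conditioned on $x_i$. This shows $\val(H)\le\val(G^{\ts n})$.

By pairwise independence, the spaces of mean-zero functions of the different $x_i$ are mutually orthogonal. Bessel's inequality gives
\[
\sum_i\Ex\big\|\Ex[z_c\mid x_i]-\Ex z_c\big\|^2\le\Ex\|z_c\|^2 .
\]
Given $i$, the question $y$ depends on $c$ only through $x_i$. Jensen's inequality and averaging over $i$ now yield~\eqref{eq:expand}.
\end{proof}

The second lemma removes the adversary's measurement from the analysis.

\begin{lemma}\label{lem:quadratic}
For $z\ge0$, Hermitian $W$ and $u>0$,
\[
\Tr_+[z(W-uI)z]\le\frac1{4u}\Tr(zWzW).
\]
\end{lemma}

\begin{proof}
Let $0\le M\le I$ and $x=(zMz)^{1/2}$. Since $x^2\le z^2$ and the square root is operator monotone, $x\le z$. By Cauchy--Schwarz,
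\begin{align*}
\Tr(x^2W)&\le\|x\|_2\,\|x^{1/2}Wx^{1/2}\|_2\\
&\le u\Tr(x^2)+\tfrac1{4u}\Tr(xWxW).
\end{align*}
The operators $WxW$ and $WzW$ are positive, so $\Tr(xWxW)\le\Tr(zWxW)\le\Tr(zWzW)$. Finally, $\Tr[Mz(W-uI)z]=\Tr(x^2W)-u\Tr(x^2)$.
\end{proof}

\emph{The mechanism.} Let $\gamma=e^\e$ and $\gamma'=e^{\e'}<\gamma^2$. Fix rationals $g$ and $\theta$ with
\[
\sqrt{\gamma'}<g<\gamma,\qquad0<\theta\le(\gamma-1)/\gamma^2 .
\]
Let $H$ be a game from Lemma~\ref{lem:decoy}, with question distribution $\mu$ and projections $\pi_{cv}$. Put $C=|\mathcal C|$ and $\beta=\theta/(|\Sigma|C^2)$.

The input $S$ has an orthonormal basis consisting of a vector $\ket c$ for each question of Alice and a further vector $\ket{c,a}$ for each question and answer. The output is either a symbol $\perp$, or a classical label $(v,b)\in\mathcal V\times\Sigma$ together with a quantum register $O$ with basis $\{\ket c\}$. Thus $m=|\mathcal V||\Sigma|C+1$. The coherence test and the answer test are the following projectors on $S\ts O$:
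\begin{align*}
F_v&=\proj{\varphi_v},\qquad\ket{\varphi_v}=\sum_c\sqrt{\mu(c|v)}\,\ket c\ket c,\\
T_{vb}&=\sum_{c,a:\ \pi_{cv}(a)=b}\proj{c,a}\ts\proj c .
\end{align*}
The Choi matrix is block diagonal in the output label, with blocks
\begin{align*}
J_{vb}&=\beta C\mu(v)\big[I+(g-1)T_{vb}-(1-g^{-1})F_v\big],\\
J_\perp&=I_S-\sum_{v,b}\Tr_OJ_{vb}.
\end{align*}
The bracket lies between $g^{-1}I$ and $gI$, so $0\le\sum_{v,b}\Tr_OJ_{vb}\le\theta gI$. Since $\theta g\le1-\gamma^{-1}$,
\begin{equation}\label{eq:bot}
\gamma^{-1}I\le J_\perp\le I .
\end{equation}
Hence $J\ge0$ and $\Tr_BJ=I$, and $J$ defines a channel.

\emph{From a strategy to an attack.} Take a strategy for $H$ that wins with probability $w$. Let $R_2$ be Bob's system, $\chi$ its state, and $\{N^v_b\}_b$ his measurements. Let $\chi_{ca}$ be his unnormalized state when Alice answers $a$ to $c$, so that $\sum_a\chi_{ca}=\chi$. With $R_1$ a copy of $O$, define states on $R_1\ts R_2\ts S$ by
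\begin{align*}
\rho&=\frac1C\sum_{c,a}\proj c\ts\chi_{ca}\ts\proj{c,a},\\
\sigma&=\frac1C\sum_{c,c'}\ket c\bra{c'}\ts\chi\ts\ket c\bra{c'}.
\end{align*}
Both have marginal $(I/C)\ts\chi$ on $R=R_1\ts R_2$. The test $M$ rejects $\perp$. On the label $(v,b)$ it equals $F_v\ts N^v_b$, where $F_v$ is now read on $R_1\ts O$.

The $(v,b)$ block of $\wt\sigma$ is $\beta\mu(v)[I-(1-g^{-1})F_v]\ts\chi$. Therefore $\Tr(M\wt\sigma)=\beta/g$. The $(v,b)$ block of $\wt\rho$ is
\[
\beta\mu(v)\sum_{c,a}\proj c\ts\chi_{ca}\ts\big(I+(g-1)\mathbf 1_{\pi_{cv}(a)=b}\proj c\big).
\]
Both $\proj c\ts I$ and $\proj c\ts\proj c$ have expectation $\mu(c|v)$ in $\ket{\varphi_v}$. Therefore $\Tr(M\wt\rho)=\beta(1+(g-1)w)$. If $\val(H)=1$, letting $w\to1$ gives
\begin{equation}\label{eq:complete}
\dEA(\e')\ge\beta\,(g-\gamma'/g)>0 .
\end{equation}

\emph{From an attack to a strategy.} Put $u=\gamma/g-1>0$ and $h=(g-1)(1+1/u)$. We claim that
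\begin{equation}\label{eq:sound}
\dEA(\e)\le\frac{\beta h^2}{2u}\big(\val(H)+2^{-n}\big).
\end{equation}
Take an admissible pair in the form~\eqref{eq:normal}. By~\eqref{eq:ucp} and~\eqref{eq:bot}, the $\perp$ block of $\wt\rho-\gamma\wt\sigma$ is negative semidefinite. We bound the other blocks in four steps.

\emph{Step 1: dilation.} By Stinespring's theorem, $\Phi_Q(X)=V^\dagger(X\ts I_E)V$ for an isometry $V:R\to S\ts E$. Let $z=V\sqrt\tau V^\dagger$, so that $z\ge0$ and $\|z\|_2=1$. For a fixed label $(v,b)$, define on $S\ts E\ts O$
\[
F=F_v\ts I_E,\qquad T=V(\Phi_P\ts\Id_O)(T_{vb})V^\dagger .
\]
Here $F$ is a projector and $0\le T\le I$. By~\eqref{eq:ucp}, conjugating the $(v,b)$ block of $\wt\rho-\gamma\wt\sigma$ by $V$ gives $\beta C\mu(v)\,z\Delta z$, where
\begin{align*}
\Delta&=(g-1)T+\gamma(1-g^{-1})F-(\gamma-1)I\\
&=(g-1)T-uF-(\gamma-1)F^\perp,\qquad F^\perp=I-F .
\end{align*}

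\emph{Step 2: combining the two tests.} Conjugating $T$ by $u^{-1/2}F-u^{1/2}F^\perp$ gives a positive operator. Expanding it and using $T\le I$, we get
\[
T\le(1+1/u)FTF+(1+u)F^\perp .
\]
Since $(g-1)(1+u)=\gamma-1-u$, it follows that $\Delta\le hFTF-uI$. Lemma~\ref{lem:quadratic}, applied with $z\ts I_O$, yields
\begin{equation}\label{eq:block}
\Tr_+(z\Delta z)\le\frac{h^2}{4u}\Tr(z\,FTF\,z\,FTF).
\end{equation}

\emph{Step 3: reading off measurements.} Using the basis vectors $\ket c$ of $S$, define positive operators on $E$:
\begin{align*}
A^c_a&=\bra cV\Phi_P(\proj{c,a})V^\dagger\ket c,& z_c&=\bra cz\ket c,\\
Y_{vb}&=\sum_c\mu(c|v)\sum_{a:\ \pi_{cv}(a)=b}A^c_a,& z_v&=\sum_c\mu(c|v)z_c .
\end{align*}
Then $\sum_aA^c_a\le I$. Each $a$ determines at most one $b$, so also $\sum_bY_{vb}\le I$. The $z_c$ are diagonal blocks of $z$ and $c$ is uniform, so
\begin{equation}\label{eq:norm}
\Ex\|z_c\|_2^2\le1/C .
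\end{equation}
Let $\Gamma=\ket{\varphi_v}\ts I_E$, so that $F=\Gamma\Gamma^\dagger$. Both $T$ and $z\ts I_O$ are block diagonal in the basis of $O$. This gives $\Gamma^\dagger T\Gamma=Y_{vb}$ and $\Gamma^\dagger z\Gamma=z_v$. For Hermitian $x$ on $E$, put
\[
\mathcal Q_v(x)=\sum_b\Tr(xY_{vb}xY_{vb})=\sum_b\big\|Y_{vb}^{1/2}xY_{vb}^{1/2}\big\|_2^2 .
\]
Summing~\eqref{eq:block} over the labels, we obtain
\begin{equation}\label{eq:sum}
\Tr_+(\wt\rho-\gamma\wt\sigma)\le\frac{\beta Ch^2}{4u}\,\Ex_v\mathcal Q_v(z_v).
\end{equation}

\emph{Step 4: one state for all questions.} The quadratic form $\mathcal Q_v$ is nonnegative, and $\mathcal Q_v(x)\le\sum_b\Tr(xY_{vb}x)\le\|x\|_2^2$. With $\bar z=\Ex z_c$, it follows that
\[
\mathcal Q_v(z_v)\le2\mathcal Q_v(\bar z)+2\|z_v-\bar z\|_2^2 .
\]
By~\eqref{eq:expand} and~\eqref{eq:norm}, $\Ex_v\|z_v-\bar z\|_2^2\le2^{-n}/C$. For the first term, let $\ket\psi=(\bar z\ts I)\ket\Omega$ on $E\ts E$. Its squared norm is $\|\bar z\|_2^2\le1/C$. Expanding one factor $Y_{vb}$ gives
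\[
\Ex_v\mathcal Q_v(\bar z)=\sum_{c,v}\mu(c,v)\sum_{a,b:\ \pi_{cv}(a)=b}\bra\psi A^c_a\ts Y_{vb}^\top\ket\psi .
\]
Completing $\{A^c_a\}_a$ and $\{Y_{vb}^\top\}_b$ to measurements can only increase this sum, and turns it into $\|\psi\|^2$ times a winning probability in $H$. So it is at most $\val(H)/C$. Inserting both bounds in~\eqref{eq:sum} proves~\eqref{eq:sound}.

\emph{The reduction.} Fix rationals $\kappa_0>h^2/u$ and $0<\kappa_1<g-\gamma'/g$. Given a Turing machine, let $G$ be the game of Fact~\ref{fact:games}. Let $m_n$ be the output dimension of the mechanism built from $G$ and $n$. Since $2^n\le m_n\le2^{O(n)}$, we have $K(m_n)=2^{o(n)}$. A search therefore finds an $n$ with $K(m_n)\kappa_0s^n\le\kappa_1$. Take the mechanism for this $n$, and set
\[
\delta=\kappa_0\beta s^n .
\]
If the machine does not halt, then~\eqref{eq:sound} and $2^{-n}\le s^n$ give $\dEA(\e)\le(h^2/u)\beta s^n<\delta$. If it halts, then~\eqref{eq:complete} gives $\dEA(\e')>\kappa_1\beta\ge K(m_n)\delta$. Also $s^n\ge1/|\mathcal V|$, so $\delta\ge\kappa_0\theta/m_n^2$.

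It remains to make the entries rational. Both strict inequalities hold with computable margins. The diamond norm of a map is at most the trace norm of its Choi matrix, so replacing $J$ by $J'$ changes $\dEA(\e)$ and $\dEA(\e')$ by at most $(1+\gamma')\|J-J'\|_1$. Replace each $F_v$ by the projector onto a rational vector sufficiently close to $\ket{\varphi_v}$, and recompute $J_\perp$. The result is a channel with rational Choi matrix that satisfies the same strict inequalities. An algorithm for $\mathrm{Verify}(\e,\e',K)$ would thus decide the halting problem.

\emph{Equal dimensions.} Embed $S$ and $B$ in a space of dimension $\max(d,m)$, and precede the mechanism by a channel from this space to $S$ that acts as the identity on operators on $S$. Channels on the input preserve admissibility, so $\dEA$ is unchanged. For constant $K$, the promise is unchanged as well.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:dimension}}

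Suppose that $r$ exists. Given an instance of $\mathrm{Verify}(\e,\e',2K)$, let $\delta_0$ be the maximum of $\Tr[M(\wt\rho-e^\e\wt\sigma)]$ over tests and admissible pairs with a reference of dimension $r(d,m,2\delta)$. This is a polynomial optimization over a compact semialgebraic set. After approximating $e^\e$ by a rational, Tarski's decision procedure computes $\delta_0$ within $\delta/4$. Instances to be accepted have $\delta_0\le\delta$. Instances to be rejected have $\delta_0>2\delta$, by the property of $r$. This contradicts Theorem~\ref{thm:threshold}.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:moments}}

\emph{Linearity in the marginal.} Take a pair in the form~\eqref{eq:normal} with $\tau>0$. Since $J>0$, both $\wt P$ and $\wt Q$ are invertible. We have
\[
\wt\sigma^{-1/2}L\,\wt\sigma^{1/2}=\wt\sigma^{-1}\wt\rho=\tau^{-1/2}\,\wt Q^{-1}\wt P\,\tau^{1/2},
\]
and therefore
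\[
\Tr[\wt\sigma f(L)]=\Tr(\tau\Theta),\qquad\Theta:=\Tr_B\big[\wt Qf(\wt Q^{-1}\wt P)\big].
\]
The operator $\Theta$ is Hermitian and does not depend on $\tau$. Positive definite states are dense in all states, so
\begin{equation}\label{eq:theta}
\Loss_f(\E)=\sup_{R,P,Q,\psi}\bra\psi\Theta\ket\psi ,
\end{equation}
where $P,Q$ are normalized and $\psi$ is a unit vector of $R$.

For such a triple, there is a unique sequence of maps $Y_j:B\to R\ts B$ with
\begin{equation}\label{eq:krylov}
Y_0=\ket\psi\ts I_B,\qquad\wt QY_j=\wt PY_{j-1}\quad(1\le j\le k),
\end{equation}
namely $Y_j=(\wt Q^{-1}\wt P)^jY_0$. It satisfies
\begin{equation}\label{eq:objective}
\bra\psi\Theta\ket\psi=\sum_{j=0}^kf_j\Tr\big(Y_0^\dagger\wt QY_j\big).
\end{equation}

\emph{Every triple gives a feasible point.} Define a linear map $V:R_k\to R$ by
\[
V\ket0=\ket\psi,\qquad V\ket{j,a,b}=(I_R\ts\bra a)Y_j\ket b .
\]
Then $VX_j=Y_j$ for all $j$. Put $P'=V^\dagger PV$ and $Q'=V^\dagger QV$. These operators are positive and have the common marginal $V^\dagger V$, with $\bra0V^\dagger V\ket0=1$. As $V$ acts on the reference only,
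\[
\wt{P'}X_{j-1}=V^\dagger\wt PY_{j-1}=V^\dagger\wt QY_j=\wt{Q'}X_j .
\]
Likewise $X_0^\dagger\wt{Q'}X_j=Y_0^\dagger\wt QY_j$. So $(P',Q')$ is feasible in~\eqref{eq:moments}, with objective value~\eqref{eq:objective}.

\emph{Every feasible point gives a triple.} Let $(P',Q')$ be feasible, with common marginal $G$. Let $R=\operatorname{supp}(G)$, and regard $V=\sqrt G$ as a surjection from $R_k$ onto $R$. As in~\eqref{eq:normal}, $P'=V^\dagger PV$ and $Q'=V^\dagger QV$ for normalized $P,Q$ on $R\ts S$. The vector $\ket\psi=V\ket0$ has norm one. Put $Y_j=VX_j$. The last constraint of~\eqref{eq:moments} reads
\[
V^\dagger\big(\wt PY_{j-1}-\wt QY_j\big)=0 .
\]
Since $V^\dagger$ is injective, \eqref{eq:krylov} holds. By~\eqref{eq:objective}, the objective value of $(P',Q')$ is $\bra\psi\Theta\ket\psi$.

Together with~\eqref{eq:theta}, the two directions prove the equality. The second produces a reference of dimension at most $1+km^2$.\hfill$\square$

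\subsection{Proof of Corollary~\ref{cor:accountant}}\label{app:accountant}

\emph{The limit.} For a fixed pair, $\Tr(\wt\sigma L^\alpha)=\sum_\ell p(\ell)\ell^{\alpha-1}$, and every $p(\ell)$ is positive. The $(\alpha-1)$-th root of this sum is a power mean, so it increases to the largest eigenvalue of $L$. Exchanging the suprema over $\alpha$ and over pairs gives $\e_\alpha\uparrow\estar$.

\emph{Composition.} We show by induction on $t$ that there are distributions $p,q$ and states $\nu_w$ with $\rho_t=\sum_wp(w)\nu_w$, $\sigma_t=\sum_wq(w)\nu_w$, and
\[
\sum_wp(w)^\alpha q(w)^{1-\alpha}\le\prod_{i\le t}e^{(\alpha-1)\e_\alpha(\E_i)} .
\]
For $t=0$ the two states are equal. The adversary's own channels change only the states $\nu_w$. In the next query, the two data-dependent channels turn each $\nu_w$ into an admissible pair. Applying~\eqref{eq:reverse} to its outputs gives distributions $p(\ell|w),q(\ell|w)$ and states $\nu_{w\ell}$ with
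\[
\sum_\ell p(\ell|w)^\alpha q(\ell|w)^{1-\alpha}\le e^{(\alpha-1)\e_\alpha(\E_{t+1})}.
\]
The distributions $p(w)p(\ell|w)$ and $q(w)q(\ell|w)$ complete the induction. Finally, Markov's inequality gives
\begin{align*}
\Tr_+(\rho_t-e^\e\sigma_t)&\le\Pr_{w\sim p}\big[p(w)>e^\e q(w)\big]\\
&\le e^{-(\alpha-1)\e}\sum_wp(w)^\alpha q(w)^{1-\alpha}\le\delta .
\end{align*}
\hfill$\square$

\emph{The depolarizing example.} Here $J=\lambda\big(I+(\gamma-1)\proj\Omega/d\big)$ with $\lambda=d/(d^2+\gamma-1)$. By~\eqref{eq:ucp} and the Kadison--Schwarz inequality,
\[
\wt P\wt Q^{-1}\wt P\le\wt P^2/\lambda\le(\Phi_P\ts\Id_B)(J^2)/\lambda .
\]
Taking $\Tr_B$ and using~\eqref{eq:theta} with $f(x)=x^2$ gives
\[
e^{\e_2}\le\frac{d^2+\gamma^2-1}{d^2+\gamma-1}\le1+\frac{\gamma(\gamma-1)}{d^2}.
\]

\end{document}
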